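# The Optimal Rate of Monotone Correction in Recognition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of algorithmic operators needed for an approximate solution by monotone correction is studied. Consider a convex combination of arbitrarily many operators with values in $[0,1]$, taken from a model of dual Vapnik–Chervonenkis dimension $d$ (pseudodimension for nonbinary operators). It is proved that a monotone correction of $p$ randomly drawn operators reproduces this combination, at every object, without bias and with root-mean-square error $O(\sqrt d/p)$. Averaging guarantees only $O(1/\sqrt p)$. For every binary model with $2\le d\le p$ and the worst combination, the new rate cannot be improved even by nonmonotone correction. For problems solvable by a convex combination whose values are not concentrated, the worst-case number of operators needed to leave at most a small fraction $\varepsilon$ of pairs defective is found to be of order $\min(\sqrt d/\varepsilon,\varepsilon^{-2})$, $d\ge2$. On a finite set of objects, a correction operation attaining the rate on average is constructed by linear programming.

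## 1. INTRODUCTION

Let $X$ be a set of objects, and let $\mathfrak M^0$ be a family of mappings $B\colon X\to[0,1]$. The family is called a model, and its elements are called algorithmic operators. The model is *binary* if its operators take only the values 0 and 1. A mapping $f\colon[0,1]^p\to\mathbb R$ defines a correction operation, which turns $B_1,\dots,B_p$ into the operator $f(B_1,\dots,B_p)$. The operation is *monotone* if $f$ is nondecreasing in each argument.

A recognition problem is given by objects $x_1,\dots,x_q$ and answers $y_1,\dots,y_q$ from a linearly ordered set. A pair $(j,k)$ is *defective* for a real-valued operator $B$ if $y_j<y_k$ and $B(x_j)\ge B(x_k)$. The number of such pairs is denoted by $Q(B)$.

Within Zhuravlev's algebraic approach [1], monotone correction was studied by Krasnoproshin [2] and Vorontsov [3, 4]. Its motivation is that, when all operators estimate the same quantity, raising their estimates should not lower the result. Vorontsov [3, Section 2] posed the problem of finding the least $p$ for which $Q$ can be brought below a given level. His convergence theorem, which assumes that every defective pair can be repaired by some operator, gives $p\le Q(B_1)+1$. This may be of order $q^2$.

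We consider the situation in which a good solution exists as a weighted vote of arbitrarily many operators, as happens after boosting or bagging.

**Definition 1.** Let $w$ be a probability distribution on a finite subset of $\mathfrak M^0$. The operator $M(x)=\sum_Bw(B)B(x)$ is called a *mixture*.

**Definition 2.** The *dimension* of a model is the supremum of those $h$ for which there exist operators $B_1,\dots,B_h$ and thresholds $\tau_1,\dots,\tau_h$ such that the vector $(\chi(B_i(x)>\tau_i))_{i=1}^h$ takes all $2^h$ values as $x$ runs over $X$. Here $\chi$ is the indicator of a condition.

For a binary model, this is the dual Vapnik–Chervonenkis (VC) dimension. On a set of $q$ objects, every model has dimension at most $\log_2q$. Below, $d\ge1$ is an upper bound on the dimension.

Three ways of replacing a mixture by a few operators are known.

1. *Linear correction.* The average of $p$ operators drawn from $w$ has error $O(p^{-1/2})$ at each object; see, e.g., [5]. Discrepancy methods improve the logarithmic factor in the corresponding uniform bound [6]. Averaging is monotone, but no linear correction has a better exponent in general (Example 1 below).

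2. *Separation of pairs.* Suppose that a mixture of binary operators separates two classes with margin $\gamma$. Alon, Gonen, Hazan, and Moran [7] find $O(\gamma^{-1}\ln q)$ operators that admit a correction with no errors on the sample. This correction is not required to be monotone. Their bound also covers the number of calls to a weak learner, whereas we count only the operators in the final algorithm.

3. *Control variates.* One can use half of the drawn operators to predict the outputs of all the others, and the second half to remove the bias of the prediction. This is a standard device in Monte Carlo integration [8, 9]. Combined with the prediction bound of [10], it gives error $O(\sqrt d/p)$. The operation need not be monotone: raising one output changes the entire prediction and can lower the result. Calibration with restricted weights [11] gives positive weights, but relies on a linear space of control functions of small dimension. Even a model with $d=1$ can span a space of arbitrarily large dimension.

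We prove that the rate $\sqrt d/p$ is attained by a monotone operation. Moreover, for any fixed $\eta\in(0,1]$, the influence of each operator can be kept between $(1-\eta)/p$ and $(1+\eta)/p$ (Theorem 1). For randomly drawn operators and the worst mixture, this rate is optimal among all operations in every binary model of dimension $2\le d\le p$ (Theorem 2). In this sense, the monotonicity principle of [3] costs only a constant factor.

For problems that have a correct mixture with nonconcentrated values, we then determine the worst-case order of the least $p$ in Vorontsov's problem (Theorem 3). For two classes with margin $\gamma$ and a fixed admissible error probability, we show that $O(\sqrt d/\gamma)$ operators suffice. This is optimal for small error probabilities when $4\le d\le(16\gamma)^{-2}$ (Theorem 4). None of these bounds contains a logarithm of $p$, $q$, or $1/\gamma$. The absolute constant in the upper bounds is large, and no attempt is made to reduce it.

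## 2. THE PROBLEM OF REPLACING A MIXTURE BY A FEW OPERATORS

Fix a mixture $M$ with distribution $w$. A *correction scheme* assigns a mapping $f_{\mathbf B}\colon[0,1]^p\to\mathbb R$ to each tuple $\mathbf B=(B_1,\dots,B_p)$ of operators in the support of $w$. The scheme may depend on $X$, the model, and $w$. The object being recognized enters only through the $p$ outputs.

Let $B_1,\dots,B_p$ be drawn independently from $w$. The error of the scheme at $x$ is the random variable
$$
R(x)=f_{\mathbf B}(B_1(x),\dots,B_p(x))-M(x).
$$
For the arithmetic mean,
$$
\mathsf ER(x)^2\le 1/(4p). \tag{2.1}
$$

**Definition 3.** Let $0<\eta\le1$. A mapping $f\colon[0,1]^p\to\mathbb R$ is *$\eta$-uniform* if increasing any one argument by $\delta$ increases $f$ by at least $(1-\eta)\delta/p$ and at most $(1+\eta)\delta/p$.

Every $\eta$-uniform mapping is continuous and monotone. The arithmetic mean is $\eta$-uniform for all $\eta$.

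**Example 1.** Choose $k$ with $2p<2^k\le4p$. Let $X=\mathbb F_2^k$, let the model consist of the $N=2^k-1$ nonzero linear forms regarded as binary operators, and let $w$ be uniform. Under the uniform distribution on $X$, the functions $B-1/2$ have norm $1/2$ and are orthogonal to each other and to the constants. Hence the mean squared distance from $M$ to any affine function of any $p$ operators is at least
$$
(N-p)/(4N^2)\ge1/(32p).
$$
The dimension of this model is only $k\le\log_2(4p)$. Theorem 1 will therefore give a monotone correction with mean squared error $O(p^{-2}\ln(2p))$.

We address two questions.

(a) How small can $R(x)$ be for monotone schemes and for arbitrary schemes?

(b) How many operators does an approximate solution require if they may be selected for the given problem in the best possible way?

The answers involve the quantity
$$
\alpha(d,p)=\frac{\sqrt{\min(d,p)}}{p}.
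$$

## 3. LIPSCHITZ APPROXIMATION OF THE SAMPLING ERROR

In this section, objects are regarded as functions of operators. Let $\Omega$ be a finite set with a probability distribution $w$, and let $\mathcal X\subseteq\{0,1\}^\Omega$ be a nonempty family of VC dimension at most $d$. We write $w(g)=\sum_\omega w(\omega)g(\omega)$.

We use the following theorem of Hanneke [12, main theorem and its proof]. There is a deterministic rule that assigns a function $c\in\{0,1\}^\Omega$ to each labelled sequence $(u_i,x(u_i))_{i=1}^m$ and has the following property. If $x\in\mathcal X$, $m\ge1$, and the points $u_i$ are drawn independently from $w$, then
$$
\mathsf P\{w(|c-x|)>K(d+t)/m\}\le e^{-t}\qquad\text{for all }t>0. \tag{3.1}
$$
The rule does not depend on $t$, and one can take $K=7200$. (The case $|\mathcal X|\le2$ is excluded in [12]; there, any consistent member of $\mathcal X$ satisfies (3.1).) On the empty sequence, let the rule return the zero function.

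Let $U=(u_1,\dots,u_n)$ be an independent sample from $w$. Independently of $U$, form a set $T\subseteq\{1,\dots,n\}$ by including each index independently with probability $\rho\in(0,1)$. Denote by $c_x$ the result of applying the rule to $(u_i,x(u_i))_{i\in T}$.

**Lemma 1.** *For every $x\in\mathcal X$,*
$$
\mathsf E\exp\Big(\frac{\rho n}{8K}\,w(|c_x-x|)\Big)\le3e^{d/2}.
$$

**Proof.** Fix $T$ with $m=|T|\ge\rho n/2$. By (3.1), the variable $\xi=m\,w(|c_x-x|)/K-d$ satisfies $\mathsf P\{\xi>t\}\le e^{-t}$, so $\mathsf Ee^{\xi/2}\le2$. The exponent in the lemma is at most $(\xi+d)/2$. Thus these sets $T$ contribute at most $2e^{d/2}$.

By Chernoff's inequality, $\mathsf P\{|T|<\rho n/2\}\le e^{-\rho n/8}$. The exponent never exceeds $\rho n/8$, so the remaining sets contribute at most 1. This proves the lemma.

The next statement is a version of the exponential Efron–Stein inequality of Boucheron, Lugosi, and Massart [13, Chapter 6]. We give the standard argument because both signs of $s$ are needed.

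**Lemma 2.** *Let $G$ and $W$ be functions of independent variables $v_1,\dots,v_n$ with finitely many values. Let $G^{(j)}$ be obtained from $G$ by replacing $v_j$ with an independent copy, and let $\mathsf E'$ denote expectation over that copy. Suppose that*
$$
|G-G^{(j)}|\le1\quad\text{for all }j,\qquad \sum_{j=1}^n\mathsf E'(G-G^{(j)})_+^2\le96W. \tag{3.2}
$$
*Then $\mathsf Ee^{s(G-\mathsf EG)}\le(\mathsf Ee^W)^{384s^2}$ for $|s|\le1/20$.*

**Proof.** We may assume that $\mathsf EG=0$. For $Y>0$, put $\operatorname{Ent}Y=\mathsf EY\ln Y-\mathsf EY\ln\mathsf EY$, and let $\operatorname{Ent}_j$ be the same functional taken over $v_j$ alone. We use the subadditivity and duality inequalities [13, Chapter 4]:
$$
\operatorname{Ent}Y\le\sum_j\mathsf E\operatorname{Ent}_jY,\qquad
\mathsf E(WY)\le\operatorname{Ent}Y+\mathsf EY\,\ln\mathsf Ee^W .
$$

Take $Y=e^{sG}$. By Jensen's inequality, $\operatorname{Ent}_jY$ is at most the covariance of $sG$ and $e^{sG}$ over $v_j$. Since $G$ and $G^{(j)}$ are exchangeable,
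$$
\mathsf E\operatorname{Ent}_jY\le\mathsf E\big[s(G-G^{(j)})_+(e^{sG}-e^{sG^{(j)}})\big]\le2s^2\,\mathsf E\big[(G-G^{(j)})_+^2Y\big].
$$
The last step uses $z(1-e^{-z})\le2z^2$ for $|z|\le1$. Hence $\operatorname{Ent}Y\le192s^2\,\mathsf E(WY)$. As $192s^2\le1/2$, the duality inequality gives
$$
\operatorname{Ent}Y\le384s^2\,\mathsf EY\,\ln\mathsf Ee^W.
$$
This says that the derivative of $s^{-1}\ln\mathsf Ee^{sG}$ is at most $384\ln\mathsf Ee^W$. That function tends to zero as $s\to0$. Integration between $0$ and $s$ proves the lemma.

Now let $V=(v_1,\dots,v_n)$ be a second independent sample from $w$, independent of $U$ and $T$. Its sampling error is the linear functional
$$
Z_V(g)=\sum_{j=1}^ng(v_j)-n\,w(g).
$$
Typically, $Z_V(x)$ is of order $\sqrt n$. The main lemma recovers it to within order $\sqrt d$ from the vector $x|_U=(x(u_1),\dots,x(u_n))$, by means of a function with a small Lipschitz constant.

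**Lemma 3.** *Let $0<\eta\le1$ and $\beta=\eta/(448K)$. To each pair $(U,V)$ one can assign a function $\Lambda_{U,V}\colon\{0,1\}^n\to\mathbb R$ such that the following hold:*

(a) *changing one argument changes $\Lambda_{U,V}$ by at most $\eta$;*

(b) *for every $x\in\mathcal X$ and $|s|\le1/20$,*
$$
\mathsf E\exp\big(s\beta[\Lambda_{U,V}(x|_U)-Z_V(x)]\big)\le e^{1152\,ds^2}.
$$

The plan is as follows. A maximum of cones is a Lipschitz function, but it approximates $Z_V$ with a bias. Subtracting its expectation over $V$ removes the bias and only doubles the Lipschitz constant. The remaining fluctuation is small because the maximum is attained near $x$. The use of concentration for such local maxima is suggested by the work of Arora, Rao, and Vazirani [14] and Lee [15] on Gaussian projections of finite metric spaces. To obtain $d$ in place of $\ln|\mathcal X|$, we define the height of each cone through the predictions $c_z$.

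**Proof.** Write $Z=Z_V$, and put
$$
\rho=56K\beta^2=\eta\beta/8,\qquad I=[\beta^2,2\beta^2].
$$
Note that $\beta\le1/4$ and $\rho\le1/2$. Introduce the pseudometric
$$
\Delta(g,g')=\sum_{j=1}^n|g(v_j)-g'(v_j)|+n\,w(|g-g'|).
$$
For $\theta\in I$, $z\in\mathcal X$, and $\mathbf a\in\{0,1\}^n$, define
$$
\Psi_\theta(z)=-\ln\mathsf E_T\exp\big(-\beta Z(c_z)+\theta\Delta(z,c_z)\big),
$$
$$
H_\theta(\mathbf a)=\max_{z\in\mathcal X}\Big[\Psi_\theta(z)-4\rho\sum_{i=1}^n|a_i-z(u_i)|\Big],
$$
$$
H=\beta^{-2}\int_IH_\theta\,d\theta,\qquad \Lambda_{U,V}=\frac{H-\mathsf E_VH}{\beta}.
$$
A subscript on $\mathsf E$ indicates the only variable that is averaged. Changing one coordinate of $\mathbf a$ changes each of $H_\theta$, $H$, and $\mathsf E_VH$ by at most $4\rho$. Since $8\rho/\beta=\eta$, assertion (a) follows.

To prove (b), fix $x\in\mathcal X$. Let $k(z)$ be the number of indices $i$ with $z(u_i)\ne x(u_i)$. Put
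$$
\psi_\theta(z)=\Psi_\theta(z)-\beta Z(x)=-\ln\mathsf E_T\exp\big(-\beta Z(c_z-x)+\theta\Delta(z,c_z)\big), \tag{3.3}
$$
$$
G_\theta=\max_z[\psi_\theta(z)-4\rho k(z)],\qquad G=\beta^{-2}\int_IG_\theta\,d\theta .
$$
Then $G=H(x|_U)-\beta Z(x)$. Since $\mathsf E_VZ(x)=0$,
$$
\beta[\Lambda_{U,V}(x|_U)-Z(x)]=G-\mathsf E_VG. \tag{3.4}
$$
For fixed $U$, we shall verify (3.2) with
$$
W=\ln\mathsf E_TY,\qquad Y=\exp\big(\beta|Z(c_x-x)|+2\beta^2\Delta(x,c_x)\big).
$$

**Step 1. The maximum is attained near $x$.** Taking $z=x$ gives $G_\theta\ge-W$.

For an arbitrary $z$, let $\mathcal E$ be the event that $T$ contains no index $i$ with $z(u_i)\ne x(u_i)$. Its probability is $(1-\rho)^{k(z)}\ge e^{-2\rho k(z)}$. On $\mathcal E$ we have $c_z=c_x$. By the triangle inequality, the exponent in (3.3) is then at least $\beta^2\Delta(x,z)-\ln Y$. The Cauchy–Schwarz inequality gives
$$
\mathsf E_T[\chi(\mathcal E)/Y]\ge\frac{\mathsf P_T(\mathcal E)^2}{\mathsf E_TY}\ge e^{-4\rho k(z)-W}.
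$$
Consequently,
$$
\psi_\theta(z)-4\rho k(z)\le W-\beta^2\Delta(x,z).
$$
Let $z_\theta$ be the first maximizer in the definition of $G_\theta$, in a fixed enumeration of $\mathcal X$. We have shown that
$$
|G_\theta|\le W,\qquad \beta^2\Delta(x,z_\theta)\le2W. \tag{3.5}
$$

**Step 2. The predictions for the maximizer are also near $x$.** Write $c=c_{z_\theta}$. Let $\langle\cdot\rangle_\theta$ denote expectation over $T$ under the probability distribution whose density, relative to the original one, is proportional to the exponential in (3.3) with $z=z_\theta$.

As a maximum of finitely many smooth functions, $G_\theta$ is Lipschitz in $\theta\in I$. At an interior point of differentiability, its derivative equals that of any function attaining the maximum. Thus, for almost all $\theta$,
$$
\frac{dG_\theta}{d\theta}=-\langle\Delta(z_\theta,c)\rangle_\theta .
$$
By (3.5),
$$
\int_I\langle\Delta(z_\theta,c)\rangle_\theta\,d\theta\le2W,\qquad\int_I\Delta(x,z_\theta)\,d\theta\le2W.
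$$
The triangle inequality now yields
$$
\int_I\langle\Delta(x,c)+\Delta(z_\theta,c)\rangle_\theta\,d\theta\le6W. \tag{3.6}
$$

**Step 3. Replacing one sample point.** Replace $v_j$ by $v'$. Neither $c_z$ nor $k(z)$ changes. Put $r_z=|c_z-x|+|c_z-z|$, so that $0\le r_z\le2$. Since $\theta\le\beta$, the exponent in (3.3) changes by an amount $\delta_z$ with
$$
|\delta_z|\le\beta\big(r_z(v_j)+r_z(v')\big)\le4\beta\le1.
$$
This holds for all $z$ and $T$, so $|G-G^{(j)}|\le1$.

Now write $\delta$ and $r$ for $\delta_z$ and $r_z$ at $z=z_\theta$. The old maximizer remains a candidate after the replacement. Therefore,
$$
G_\theta-G_\theta^{(j)}\le\ln\langle e^\delta\rangle_\theta\le\langle e^\delta-1\rangle_\theta\le2\langle|\delta|\rangle_\theta,
$$
and hence
$$
(G_\theta-G_\theta^{(j)})_+^2\le16\beta^2\langle r(v_j)+r(v')\rangle_\theta .
$$
Averaging over $v'$ and summing over $j$, we obtain
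$$
\sum_j\mathsf E'(G_\theta-G_\theta^{(j)})_+^2\le16\beta^2\langle\Delta(x,c)+\Delta(z_\theta,c)\rangle_\theta .
$$
Average this inequality over $\theta\in I$, that is, integrate it against $\beta^{-2}d\theta$. The convexity of $t\mapsto t_+^2$ and (3.6) give $\sum_j\mathsf E'(G-G^{(j)})_+^2\le96W$. Thus (3.2) holds.

**Step 4. The exponential moment of $W$.** Fix $U$ and $T$, and put $g=c_x-x$. This function takes values in $\{-1,0,1\}$ and does not depend on $V$. For either sign, the variable $\xi=\pm\beta g(v_1)+2\beta^2|g(v_1)|$ satisfies $|\xi|\le\frac32\beta|g(v_1)|\le1$. From $e^\xi\le1+\xi+\xi^2$ we get
$$
\mathsf E_Ve^\xi\le\exp\big(\pm\beta w(g)+5\beta^2w(|g|)\big).
$$
Using $e^{|t|}\le e^t+e^{-t}$ and the independence of the $v_j$, we find that
$$
\mathsf E_VY\le2\exp\big(7\beta^2n\,w(|g|)\big).
$$
Since $7\beta^2=\rho/(8K)$, Lemma 1 gives $\mathsf Ee^W=\mathsf EY\le6e^{d/2}\le e^{3d}$.

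Finally, apply Lemma 2 for fixed $U$, and then average over $U$. Since $384s^2\le1$, Jensen's inequality gives
$$
\mathsf Ee^{s(G-\mathsf E_VG)}\le\mathsf E_U(\mathsf E_Ve^W)^{384s^2}\le(\mathsf Ee^W)^{384s^2}\le e^{1152\,ds^2}.
$$
Together with (3.4), this proves the lemma.

## 4. MONOTONE CORRECTION OF INDEPENDENT OPERATORS

Divide the drawn operators into two halves, and let each half cancel the sampling error of the other by means of Lemma 3. The cancelling terms vary too slowly to destroy the monotonicity of the arithmetic mean. This gives the main result.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $M$ be a mixture in a model of dimension at most $d$, where $1\le d<\infty$, and let $p\ge1$ and $0<\eta\le1$. Then there exists a correction scheme, all of whose mappings are $\eta$-uniform and hence monotone, such that, for every $x\in X$ and $t>0$,*
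$$
\mathsf ER(x)=0,\qquad\big(\mathsf ER(x)^2\big)^{1/2}\le\frac{C\sqrt d}{\eta p}, \tag{4.1}
$$
$$
\mathsf P\Big\{|R(x)|>\frac{C(\sqrt{dt}+t)}{\eta p}\Big\}\le2e^{-t}. \tag{4.2}
$$

**Proof.** Take $\beta$ from Lemma 3, and put $\zeta(x)=\beta pR(x)/3$. We construct a scheme of $\eta$-uniform mappings for which
$$
\mathsf Ee^{s\zeta(x)}\le e^{1152\,ds^2}\qquad\text{for }|s|\le1/20 \tag{4.3}
$$
at every $x\in X$.

Suppose first that $X$ is finite. Consider pairs $\omega=(B,\tau)$, where $B$ has distribution $w$ and $\tau$ is independent and uniform on $[0,1)$. An object defines the binary function $x(\omega)=\chi(B(x)>\tau)$, whose expectation is $M(x)$. By Definition 2, these functions form a family of VC dimension at most $d$. The finitely many numbers $B(x)$ divide $[0,1)$ into intervals, and the functions depend on $\tau$ only through its interval. We may therefore regard the space of pairs as finite and apply Lemma 3.

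Draw $\omega_i=(B_i,\tau_i)$ independently for $i=1,\dots,p$. Put $n=\lfloor p/2\rfloor$, $U=(\omega_1,\dots,\omega_n)$, and $V=(\omega_{n+1},\dots,\omega_{2n})$. For $\mathbf a\in\{0,1\}^p$, define
$$
\varphi_{\mathbf B,\boldsymbol\tau}(\mathbf a)=\frac1p\Big[\sum_{i=1}^pa_i-\Lambda_{U,V}(a_1,\dots,a_n)-\Lambda_{V,U}(a_{n+1},\dots,a_{2n})\Big].
$$
The last two terms are omitted if $p=1$. By Lemma 3(a), changing an argument from 0 to 1 increases this function by an amount between $(1-\eta)/p$ and $(1+\eta)/p$.

At $\mathbf a=(x(\omega_i))_{i=1}^p$, we have $p[\varphi_{\mathbf B,\boldsymbol\tau}(\mathbf a)-M(x)]=\xi_1+\xi_2+\xi_3$, where
$$
\xi_1=Z_V(x)-\Lambda_{U,V}(x|_U),\qquad\xi_2=Z_U(x)-\Lambda_{V,U}(x|_V).
$$
The term $\xi_3$ is zero for even $p$ and equals $x(\omega_p)-M(x)$ for odd $p$. Each $\beta\xi_i$ satisfies the bound in (4.3): for $i=1,2$ this is Lemma 3(b), and for $i=3$ it follows from Hoeffding's lemma. By convexity of the exponential, their arithmetic mean satisfies the same bound.

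For $\mathbf a\in[0,1]^p$, set
$$
f_{\mathbf B}(\mathbf a)=\mathsf E_{\boldsymbol\tau}\,\varphi_{\mathbf B,\boldsymbol\tau}\big(\chi(a_1>\tau_1),\dots,\chi(a_p>\tau_p)\big).
$$
Increasing $a_i$ by $\delta$ switches the $i$th indicator from 0 to 1 with probability $\delta$ and changes nothing else. Hence $f_{\mathbf B}$ is $\eta$-uniform. Also, $\zeta(x)$ is the conditional expectation of $\beta(\xi_1+\xi_2+\xi_3)/3$ given $\mathbf B$. Thus (4.3) follows from Jensen's inequality.

Now let $X$ be arbitrary. A scheme consists of finitely many mappings, one for each tuple $\mathbf B$, and each tuple has positive probability. For a given $x$, consider the set of schemes of $\eta$-uniform mappings that satisfy (4.3) at $x$. This set is equicontinuous and closed under uniform convergence. It is also bounded, by (4.3) with $s=\pm1/20$. By the Arzelà–Ascoli theorem, it is compact. Any finite number of these sets have a common element by the finite case, so all of them do.

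It remains to draw the conclusions from (4.3). Expansion at $s=0$ gives $\mathsf E\zeta=0$ and $\mathsf E\zeta^2\le48^2d$. Markov's inequality with $|s|=\min\{\sqrt{t/(1152d)},1/20\}$ gives
$$
\mathsf P\{|\zeta|>68\sqrt{dt}+20t\}\le2e^{-t}.
$$
Since $R=1344K\zeta/(\eta p)$, we can take $C=68\cdot1344K$. This proves the theorem.

The next statement shows that the rate is optimal in each binary model separately, even without monotonicity.

**Theorem 2.** *Let a binary model have dimension exactly $d$, where $2\le d\le\infty$. For every $p\ge1$, it has a mixture such that every correction scheme satisfies*
$$
\sup_{x\in X}\big(\mathsf ER(x)^2\big)^{1/2}\ge\alpha(d,p)/8.
$$

**Proof.** Put $h=\min(d-1,p)$, and choose operators $D_0,\dots,D_h$ whose outputs take all $2^{h+1}$ values. Give weight $1/(2p)$ to each of $D_1,\dots,D_h$ and the remaining weight to $D_0$. Choose $2^h$ objects on which $D_0=0$ and $(D_1,\dots,D_h)$ takes all values. Let $x$ be uniformly distributed on these objects.

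Each $D_i$ with $i\ge1$ is absent from $\mathbf B$ with probability $(1-1/(2p))^p\ge1/2$. Given $\mathbf B$ and the observed outputs, the outputs of these absent operators are independent uniform bits. Each contributes $1/(16p^2)$ to the conditional variance of $M(x)$. The mean squared error of any scheme is therefore at least $h/(32p^2)$. Since $h\ge\min(d,p)/2$, this proves the theorem.

Theorems 1 and 2, together with (2.1), answer question (a). In every binary model of dimension $d\ge2$, the best error for the worst mixture and object is of order $\alpha(d,p)$, both for monotone and for arbitrary schemes. In particular, it decreases as $1/p$ if the dimension is finite and as $1/\sqrt p$ if it is infinite.

## 5. THE NUMBER OF OPERATORS IN AN APPROXIMATE SOLUTION

We turn to question (b) and the functional $Q$. A small perturbation of a mixture can reverse many pairs if many of its values are close together. We measure this by the *concentration coefficient*
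$$
\kappa_p(M)=\max_j\ \sup_{\tau\ge1/p}\frac{|\{k:0<|M(x_k)-M(x_j)|\le\tau\}|}{\tau q}.
$$
For example, $\kappa_p(M)\le2$ for all $p$ if the values of $M$ are $1/q,2/q,\dots,1$.

**Lemma 4.** *For every real-valued operator $B$,*
$$
Q(B)\le Q(M)+\kappa_p(M)\,q\sum_{j=1}^q\Big(\frac1p+2|B(x_j)-M(x_j)|\Big).
$$

**Proof.** Put $r_j=|B(x_j)-M(x_j)|$. If $(j,k)$ is defective for $B$ but not for $M$, then
$$
0<M(x_k)-M(x_j)\le2\max(r_j,r_k).
$$
Assign the pair to an index at which this maximum is attained. At most one of $(j,k)$ and $(k,j)$ is defective, so an index $j$ receives at most $\kappa_p(M)q(1/p+2r_j)$ pairs. This proves the lemma.

**Theorem 3.** *The following assertions hold for every $p\ge1$.*

(a) *For every recognition problem and every mixture $M$ in a model of dimension at most $d$, there exist operators $B_1,\dots,B_p$ of the model and a monotone mapping $f$ such that*
$$
Q(f(B_1,\dots,B_p))\le Q(M)+3C\kappa_p(M)\,\alpha(d,p)\,q^2.
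$$

(b) *For every integer $d\ge2$, there exist a binary model of dimension at most $d$, a recognition problem, and a mixture with $Q(M)=0$ and $\sup_m\kappa_m(M)\le4$, such that*
$$
Q(f(B_1,\dots,B_p))\ge\alpha(d,p)\,q^2/5000
$$
*for every choice of $p$ operators of the model and every mapping $f$, monotone or not.*

**Proof.** (a) Use Theorem 1 with $\eta=1$ if $d\le p$, and use (2.1) otherwise. In both cases, $\mathsf E\sum_j|R(x_j)|\le Cq\,\alpha(d,p)$. Choose a tuple for which the sum does not exceed its expectation. It remains to apply Lemma 4 and the inequality $1/p\le\alpha(d,p)$.

(b) We need an elementary estimate. If $S_k$ is a sum of $k$ independent uniform signs, then $\mathsf ES_k^2=k$ and $\mathsf ES_k^4\le3k^2$. The Paley–Zygmund inequality and symmetry give
$$
\mathsf P\{S_k>\sqrt k/2\}=\mathsf P\{S_k<-\sqrt k/2\}\ge3/32. \tag{5.1}
$$

Put $h=\min(d-1,p)$, $L=\lceil4p/h\rceil$, and $N=Lh$, so that $4p\le N\le5p$. The objects of the problem are all triples
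$$
x=(b,\mathbf u,s)\in\{1,\dots,L\}\times\{0,1\}^h\times\{1,\dots,N\}.
$$
The model consists of the $N$ threshold operators $\chi(s\ge l)$, $l=1,\dots,N$, and of $L$ blocks of $h$ operators each:
$$
B_{b',i}(x)=u_i\,\chi(b=b'),\qquad b'=1,\dots,L,\quad i=1,\dots,h. \tag{5.2}
$$
Two threshold operators cannot take all four pairs of values, and neither can two operators from different blocks. Hence the dimension is at most $h+1\le d$.

The uniform mixture is $M(x)=(|\mathbf u|+s)/(2N)$, where $|\mathbf u|=\sum_iu_i$. Take its values as the answers, so that $Q(M)=0$. For fixed $b$ and $\mathbf u$, at most $4N\tau$ values of $s$ satisfy $0<|M(x)-M(x_j)|\le\tau$. Thus $\kappa_m(M)\le4$ for all $m$.

Fix any $p$ operators and any $f$. Call a block *sparse* if at most $h/2$ of its operators have been chosen. At most $2p/h\le L/2$ blocks are not sparse. In each sparse block, fix $\ell=\lceil h/2\rceil$ coordinates whose operators have not been chosen, and call them *hidden*. The corrected operator does not depend on the hidden coordinates of an object in that block.

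Draw two objects $x,x'$ independently and uniformly. With probability at least $1/4$, both lie in sparse blocks. In that case, write
$$
2N(M(x)-M(x'))=D+S,\qquad D=s-s'+v,
$$
where $S$ is the difference of the sums of the hidden coordinates and $v$ is the difference of the sums of the other coordinates of $\mathbf u$ and $\mathbf u'$. Then $|v|\le h/2$, and $S$ is distributed as $S_{2\ell}/2$.

Put $\sigma=\sqrt h/4$. The interval $[-\sigma,\sigma]$ contains at least $\sigma$ integers. Given $v$, the variable $D$ takes each of them with probability at least $1/(2N)$, because $\sigma+h/2\le N/2$. Hence $|D|\le\sigma$ with conditional probability at least $\sigma/(2N)$.

Now fix everything except the hidden coordinates, and suppose that $|D|\le\sigma$. Both outputs of the corrected operator are then determined. By (5.1), each of the inequalities $D+S>0$ and $D+S<0$ has probability at least $3/32$. At least one of them makes one of the ordered pairs $(x,x')$, $(x',x)$ defective. Consequently,
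$$
\frac{2Q}{q^2}\ge\frac14\cdot\frac{\sigma}{2N}\cdot\frac3{32}\ge\frac{3\sqrt h}{5120\,p}.
$$
Since $h\ge\min(d,p)/2$, this proves the theorem.

The inequality $\alpha(d,p)\le\varepsilon$ is equivalent to $p\ge\min(\sqrt d/\varepsilon,\varepsilon^{-2})$. We thus obtain the following answer to the problem posed in [3].

**Corollary.** *Let $d\ge2$ and $0<\varepsilon<1/5000$. Consider all models of dimension at most $d$ and all problems that have a mixture with $Q(M)=0$ and $\sup_m\kappa_m(M)\le4$. The least $p$ that always suffices to achieve $Q\le\varepsilon q^2$ by monotone correction is, up to absolute constant factors,*
$$
\min\big(\sqrt d/\varepsilon,\ \varepsilon^{-2}\big).
$$
*The order is the same if arbitrary correction operations are allowed.*

For two classes, a margin can be used in place of the concentration coefficient. Let $\mu$ be a probability distribution on a finite set of objects with answers 0 and 1. A mixture has *margin* $\gamma>0$ if, for some $m_0$, we have $M(x)\ge m_0+\gamma$ on class 1 and $M(x)\le m_0-\gamma$ on class 0.

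**Theorem 4.** *The following assertions hold.*

(a) *Let a mixture in a model of dimension at most $d$ have margin $\gamma$. Let $0<\varepsilon<1$, $t=\ln(2/\varepsilon)$, and $p>C(\sqrt{dt}+t)/\gamma$. Then there exist $p$ operators and a monotone $f$ such that the algorithm $\chi(f(B_1,\dots,B_p)>m_0)$ has error probability at most $\varepsilon$ under $\mu$.*

(b) *Let $d$ be an integer with $4\le d\le(16\gamma)^{-2}$, and let $0<\varepsilon\le1/1500$. There exist a binary model of dimension at most $d$, a distribution $\mu$, and a mixture with margin $\gamma$, such that any function of $p$ operators with error probability at most $\varepsilon$ satisfies*
$$
p\ge\frac{\sqrt{d\min(d,\ln(1/\varepsilon))}}{600\,\gamma}.
$$

**Proof.** (a) Apply Theorem 1 with $\eta=1$. A wrong answer at $x$ implies $|R(x)|\ge\gamma$, which has probability at most $\varepsilon$ by (4.2). Average over $\mu$, and choose a tuple whose error probability does not exceed the mean.

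(b) Let $r$ be the largest integer with $r\le d/4$ and $\varepsilon<11^{-r}/128$. Then $r\ge1$. By maximality, either $r\ge d/8$ or $\ln(1/\varepsilon)\le(r+1)\ln11+\ln128\le10r$. Thus $r\ge\min(d,\ln(1/\varepsilon))/10$. Put
$$
h=4\lfloor d/4\rfloor,\qquad g=\sqrt{rh}/16,\qquad L=\lfloor g/(\gamma h)\rfloor,\qquad N=Lh.
$$
The assumption on $d$ gives $g/\gamma\ge h$. Hence $L\ge1$ and $g/(2\gamma)\le N\le g/\gamma$.

The objects are the pairs $(b,\mathbf u)\in\{1,\dots,L\}\times\{0,1\}^h$ with $\big||\mathbf u|-h/2\big|\ge g$, and $\mu$ is uniform on them. The answer is $\chi(|\mathbf u|>h/2)$. The model consists of the operators (5.2) and has dimension at most $h\le d$. Its uniform mixture $|\mathbf u|/N$ has margin $g/N\ge\gamma$.

Suppose that $p\le N/4$. As in Theorem 3, at least half of the blocks are sparse, and we fix $h/2$ hidden coordinates in each of them. Draw $(b,\mathbf u)$ uniformly from all pairs, including those that are not objects, and condition on a sparse block $b$.

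Let $v$ be the sum of the nonhidden coordinates minus $h/4$. This variable is integer-valued, symmetric, and unimodal, with variance $h/8$. Chebyshev's inequality gives $\mathsf P\{|v|\le\sqrt h\}\ge7/8$. There are at most $3\sqrt h$ integers of absolute value at most $\sqrt h$, and at least $\sqrt h/16$ integers of absolute value at most $\sqrt h/16$. By unimodality,
$$
\mathsf P\{|v|\le g\}\ge\mathsf P\{|v|\le\sqrt h/16\}\ge\frac78\cdot\frac1{48}\ge\frac1{64}.
$$

Divide the hidden coordinates into $r$ groups, each of size at least $h/(4r)$, and apply (5.1) to every group. With probability at least $(3/32)^r\ge11^{-r}$, the hidden sum exceeds its mean by more than
$$
\frac r4\sqrt{\frac h{4r}}=2g.
$$
The same holds in the opposite direction. Thus, for fixed nonhidden coordinates with $|v|\le g$, an object of either class is obtained with probability at least $11^{-r}$, while the output of the algorithm is already determined.

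The probability of drawing a misclassified object is therefore at least $11^{-r}/128>\varepsilon$. Conditioning on drawing an object can only increase it. This contradiction shows that $p>N/4\ge\sqrt{rh}/(128\gamma)$. Since $h\ge d/2$, the theorem follows.

In particular, under the assumptions of (b), the worst-case number of operators is of order $\sqrt{d\ln(1/\varepsilon)}/\gamma$ whenever $\ln(1/\varepsilon)=O(d)$.

## 6. CONSTRUCTION OF A CORRECTION OPERATION

The formulas of Section 3 involve expectations over exponentially many outcomes. On a given list of objects $x_1,\dots,x_q$ they need not be evaluated, because the best $\eta$-uniform mapping can be found directly. Let a mixture $M$ be given, and put
$$
\lambda(\mathbf u)=\frac1p\sum_{i=1}^p(u_i+\eta|u_i|),\qquad\mathbf u\in\mathbb R^p.
$$
This function is subadditive. By changing one coordinate at a time, we see that $f$ is $\eta$-uniform if and only if
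$$
f(\mathbf a)-f(\mathbf a')\le\lambda(\mathbf a-\mathbf a')\qquad\text{for all }\mathbf a,\mathbf a'\in[0,1]^p. \tag{6.1}
$$

**Step 1.** Draw $B_1,\dots,B_p$ independently from $w$, and form the vectors $\mathbf a_k=(B_1(x_k),\dots,B_p(x_k))$.

**Step 2.** Find numbers $f_1,\dots,f_q$ that minimize $\sum_k|f_k-M(x_k)|$ subject to
$$
f_j-f_k\le\lambda(\mathbf a_j-\mathbf a_k),\qquad j,k=1,\dots,q. \tag{6.2}
$$
This is a linear program with $O(q)$ variables and $O(q^2)$ constraints.

**Step 3.** Set
$$
f(\mathbf a)=\min_k\,[f_k+\lambda(\mathbf a-\mathbf a_k)].
$$

The last formula is McShane's extension [16] in asymmetric form. Formulas of this kind were used for monotone approximation by Beliakov [17].

**Theorem 5.** *Let the model have dimension at most $d$ on $\{x_1,\dots,x_q\}$, where $q\ge2$; one can always take $d=\lfloor\log_2q\rfloor$. Then the mapping $f$ constructed above is $\eta$-uniform, and*
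$$
\mathsf E\,\frac1q\sum_{k=1}^q|f(\mathbf a_k)-M(x_k)|\le\frac C\eta\,\alpha(d,p),
$$
$$
\mathsf E\,Q(f(B_1,\dots,B_p))\le Q(M)+\frac{3C}\eta\,\kappa_p(M)\,\alpha(d,p)\,q^2.
$$

**Proof.** The subadditivity of $\lambda$ implies (6.1), and the constraints (6.2) imply $f(\mathbf a_k)=f_k$. The values of any $\eta$-uniform mapping at the points $\mathbf a_k$ satisfy (6.2). In particular, this is true of the mapping from Theorem 1 and of the arithmetic mean. The minimum in Step 2 is therefore no greater than the objective value of either mapping. The first inequality now follows from (4.1) and (2.1), and the second from Lemma 4. This proves the theorem.

Once the mixture is known, the procedure does not use the answers $y_k$, so unlabelled objects may be included in the list when only the first inequality is needed. Theorem 5 concerns the listed objects, while Theorem 1 establishes the existence of a scheme for all of $X$. In both cases the saving is in the number of operators that must be evaluated; the correction operation of Step 3 stores up to $q$ vectors.
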